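\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\tb}{\widetilde{\beta}}
\newcommand{\KL}{{\rm KL}}
\def\cd{\stackrel{\mathcal{D}}{\longrightarrow}}

\title{How far the normal approximation can overstate\\ the power of $L^2$-type tests of fit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ebner, Liebenberg and Visagie conjectured that the normal approximation to the power of their test of uniformity is a lower bound for the true power. In this paper, we settle this question for large samples. Consider any $L^2$-type test of a simple hypothesis whose kernel is bounded and continuous, has infinite rank under the null law and controls weak convergence to that law. We show that the approximation exceeds the true power by less than every power of $1/n$, uniformly over all alternatives. For their test and for the Cram\'er-von Mises test, the conjectured inequality nevertheless fails at every large $n$, and the largest excess is $\exp(-(\kappa+o(1))n^{1/3})$ with an explicit constant $\kappa$. We also obtain two-sided entropy bounds for the true type II error, again uniformly over all alternatives. They give the term that follows the Hodges-Lehmann exponent. Against a positive, twice continuously differentiable density $f$ on $[0,1]$ with $f(0)\ne f(1/2)$, this term is of order $n^{1/2}$ for the Cram\'er-von Mises test and of order $n^{2/3}$ for their test, which is therefore eventually the less powerful of the two.
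\end{abstract}

\section{Introduction}

In this paper, we study the power of $L^2$-type tests of a simple hypothesis $H_0:F=F_0$. Let $X_1,\ldots,X_n$ be independent and identically distributed (i.i.d.) with law $F$ on a Polish space $\mathcal X$. Let $\xi$ map $\mathcal X$ into a separable real Hilbert space $\HH$, with $\int\xi\dd F_0=0$, and put
\[
S_n=\frac1{\sqrt n}\sum_{j=1}^n\xi(X_j),\qquad T_n=\|S_n\|^2 .
\]
This is the statistic with kernel $\langle\xi(x),\xi(y)\rangle$. The test rejects $H_0$ if $T_n>c_n$, and we assume throughout that $c_n\to c\in(0,\infty)$. In our two main examples $F_0$ is the uniform law on $[0,1]$, $\HH=L^2(0,1)$ and
\begin{equation}\label{eq:w}
\xi(x)(t)=w(x)\mathbf 1\{x\ge t\}-\int_t^1w(s)\dd s,\qquad\text{where } w(x)=1\ \text{ or }\ w(x)=2x-1 .
\end{equation}
The first weight gives the Cram\'er-von Mises test. The second gives the test of Ebner, Liebenberg and Visagie \cite{ELV}, which rests on a characterisation of the uniform law by truncated means.

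Write
\[
z=z_F=\int\xi\dd F,\qquad \Delta=\Delta(F)=\|z\|^2,\qquad Y(x)=2\langle\xi(x)-z,z\rangle,\qquad\sigma^2=\int Y^2\dd F .
\]
Under a fixed alternative, $\sqrt n(T_n/n-\Delta)$ is asymptotically $\mbox{N}(0,\sigma^2)$; see \cite{BEH}, and \cite{Cha} for the Cram\'er-von Mises test. The probability of a type II error and its normal approximation are
\[
\beta_n(F)=\PP_F(T_n\le c_n),\qquad \tb_n(F)=\Phi\left(\frac{c_n-n\Delta}{\sigma\sqrt n}\right).
\]
Whenever $\tb_n(F)$ appears, it is understood that $\sigma>0$. Approximations of this form are used to plan sample sizes and, in the two-sample problem, to select kernels; see \cite{BEH,Sut}. On the basis of simulations, which agree with those in \cite{BEH}, it is conjectured in Section 2 of \cite{ELV} that the approximate power is a lower bound for the true power, that is,
\begin{equation}\label{eq:conj}
\beta_n(F)\le\tb_n(F).
\end{equation}

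There is a simple reason to expect this. With $W_n=S_n-\sqrt nz$,
\begin{equation}\label{eq:deco}
T_n=n\Delta+\sum_{j=1}^nY(X_j)+\|W_n\|^2,
\end{equation}
and the approximation drops the last, nonnegative, term. However, it also treats the sum as normal. The ratio $Y/\sigma$ is not bounded uniformly in $F$, and for every $n$ there are alternatives under which the sum is close to a rescaled Poisson variable. The Berry-Esseen theorem therefore gives no uniform bound on $\beta_n-\tb_n$ that tends to zero. We show that the dropped term compensates for almost all of the error, under the following condition.
\begin{itemize}
\item[(A)] The map $\xi$ is continuous and $b=\sup_x\|\xi(x)\|<\infty$. Its covariance operator under $F_0$ has infinite rank. If $\Delta(F_k)\to0$, then $F_k\to F_0$ weakly.
\end{itemize}
For compact $\mathcal X$, the last requirement only says that $\Delta(F)>0$ for $F\ne F_0$. Both tests in \eqref{eq:w} satisfy (A): if $z=0$, then $F$ agrees with $F_0$ outside $\{0,1/2\}$, hence everywhere, and the functions $w(x)\int_0^xa(t)\dd t$, $a\in\HH$, span an infinite-dimensional space. Condition (A) also covers the tests on $\R^d$ based on the empirical characteristic function with a positive integrable weight, provided that $F_0$ has infinite support.

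\begin{theorem}\label{thm:gen}
Assume (A). For every $\nu>0$ there is an $n_0$ such that, for all $n\ge n_0$ and all $F$,
\[
\beta_n(F)\le\max\{\tb_n(F),\,n^{-\nu}\}.
\]
\end{theorem}

Thus, beyond a sample size that does not depend on the alternative, \eqref{eq:conj} holds exactly whenever the predicted power is at most $1-n^{-\nu}$. For the tests in \eqref{eq:w} we determine where it breaks down. Put $\varphi(u)=e^u-1-u$, $R(u)=u^2/(2\varphi(u))$ and
\begin{equation}\label{eq:kappa}
\kappa_0=\min_{u>0}\frac{\sqrt u}{1-R(u)}\approx2.379,\qquad\gamma=\frac1{\sqrt2}\int_0^1|w(x)|\dd x,\qquad\kappa=\frac{\kappa_0\gamma}{(3c)^{1/3}} .
\end{equation}

\begin{theorem}\label{thm:sharp}
Consider either of the tests in \eqref{eq:w}.
\begin{enumerate}
\item[a)] If $0<\kappa'<\kappa$, there is an $n_0$ such that, for all $n\ge n_0$ and all laws $F$ on $[0,1]$,
\[
\beta_n(F)\le\max\{\tb_n(F),\,\exp(-\kappa'n^{1/3})\}.
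\]
\item[b)] If $\kappa'>\kappa$, then for every sufficiently large $n$ there is a law $F_n$ with a positive smooth density such that
\[
\beta_n(F_n)\ge\tb_n(F_n)+\exp(-\kappa'n^{1/3}).
\]
\end{enumerate}
Consequently, $\sup_F\big(\beta_n(F)-\tb_n(F)\big)=\exp(-(\kappa+o(1))n^{1/3})$.
\end{theorem}

At the $5\%$ level, $\kappa\approx1.51$ for the Cram\'er-von Mises test and $\kappa\approx0.75$ for the test of \cite{ELV}.

We also determine the true size of $\beta_n(F)$. Its exponential rate under a fixed alternative has long been studied in connection with Hodges-Lehmann efficiency. Many omnibus tests attain the optimal rate, which is the Kullback-Leibler divergence $\KL(F_0\|F)$; see \cite{KK,Nik} and, for kernel tests, \cite{Zhu}. This rate therefore cannot distinguish between them. On finite sample spaces the next term, of order $\sqrt n$, is found in \cite{HRK}; see \cite{HRK2} for two samples. We obtain the next term for every test satisfying (A) and every alternative of finite divergence. In infinite dimensions even its order depends on the test.

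The paper proceeds as follows. Section \ref{sec:gen} proves Theorem \ref{thm:gen}, and Section \ref{sec:unif} proves Theorem \ref{thm:sharp}. Section \ref{sec:fixed} gives entropy bounds for $\beta_n(F)$ and their consequences for fixed alternatives. Section \ref{sec:app} applies these to compare the two tests in \eqref{eq:w}, and Section \ref{sec:out} lists open problems. The letter $C$ denotes constants that depend on neither $n$ nor $F$ and may change from line to line.

\section{Testing with a general kernel}\label{sec:gen}

In this section we assume (A) and write
\[
\varepsilon=n\Delta-c_n,\qquad v=n\sigma^2,\qquad\lambda=\varepsilon/\sqrt v,
\]
so that $\tb_n=\Phi(-\lambda)$. Let $W$ be a centred Gaussian element of $\HH$ with the covariance operator of $\xi$ under $F_0$. Along any sequence of laws $F_n$,
\begin{equation}\label{eq:clt}
\Delta(F_n)\to0\quad\text{implies}\quad W_n\cd W\ \text{ under }F_n .
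\end{equation}
Indeed, the covariances and their traces converge by (A). This gives tightness, and Lindeberg's theorem identifies the limit. We first treat the case in which the predicted power stays away from one.

\begin{lemma}\label{lem:bounded}
For every $\lambda_0>0$ there is an $n_0$ such that $\beta_n(F)<\tb_n(F)$ whenever $n\ge n_0$ and $\lambda\le\lambda_0$.
\end{lemma}

\begin{proof}
Suppose that the assertion fails for laws $F_n$ along a subsequence. Since $\sqrt v\le2b\sqrt{n\Delta}$, the inequality $\lambda\le\lambda_0$ keeps $n\Delta$ bounded. We may thus assume that $n\Delta\to D$ and that $\sqrt nz$ converges weakly in $\HH$ to some $m$. Then $\langle\cdot,\sqrt nz\rangle\to\langle\cdot,m\rangle$ uniformly on compact sets, so \eqref{eq:deco} and \eqref{eq:clt} give
\[
\limsup\beta_n(F_n)\le\beta_\infty=\PP\big(D+2\langle W,m\rangle+\|W\|^2\le c\big).
\]
As $\E\|W_n\|^4$ is bounded, we also have $v\to v_\infty=4\E\langle W,m\rangle^2$.

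If $v_\infty>0$, then $\tb_n\to\PP(D+2\langle W,m\rangle\le c)$. The support of $W$ is an infinite-dimensional subspace on which $\langle\cdot,m\rangle$ does not vanish identically. It contains a point $a\ne0$ with $D+2\langle a,m\rangle=c$, and therefore meets the open set $\{a:\,0<c-D-2\langle a,m\rangle<\|a\|^2\}$. Hence $\beta_\infty<\lim\tb_n$. If $v_\infty=0$ and $D<c$, then $\tb_n\to1>\beta_\infty$. If $v_\infty=0$ and $D\ge c$, then $\beta_\infty=0<\Phi(-\lambda_0)\le\tb_n$. Each case is a contradiction.
\end{proof}

For large $\lambda$ we use an exponential bound that keeps the last term of \eqref{eq:deco}. For a law $G$ and $\theta>0$, define
\[
Q_n(G,\theta)=\sup_{a\in\HH}\E_G\exp(-\theta\|S_n-a\|^2).
\]
Let $F^\theta$ have density proportional to $e^{-\theta Y}$ with respect to $F$, and let $M>0$ satisfy $Y\ge-M$. Bennett's inequality \cite{Ben} states that $\log\int e^{-\theta Y}\dd F\le\sigma^2M^{-2}\varphi(\theta M)$. Since $\beta_n\le\E_Fe^{-\theta(T_n-c_n)}$, it follows from \eqref{eq:deco} that
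\begin{equation}\label{eq:basic}
\log\beta_n(F)\le-\theta\varepsilon+\frac v{M^2}\varphi(\theta M)+\log Q_n(F^\theta,\theta).
\end{equation}
If $\theta M\le1$, the middle term is at most $\theta^2v(1+\theta M)/2$. Moreover, $|e^{-\theta Y}-1|\le e^{\theta M}\theta|Y|$ and $\int e^{-\theta Y}\dd F\ge1$, so that
\begin{equation}\label{eq:tv}
\|F^\theta-F\|_{TV}\le2e^{\theta M}\theta\sigma .
\end{equation}

\begin{lemma}\label{lem:reduce}
There is a $\delta_0>0$ such that, for all large $n$ and uniformly in $F$, the inequality $\beta_n(F)>\max\{\tb_n(F),e^{-\delta_0\sqrt n}\}$ implies
\begin{equation}\label{eq:range}
0<\varepsilon<8c_n\qquad\text{and}\qquad\varepsilon/v>n^{1/10}.
\end{equation}
For each integer $d\ge1$ and all large $n$, \eqref{eq:range} in turn implies $\beta_n(F)\le C_dn^{-d/20}$.
\end{lemma}

\begin{proof}
Take $M=4b\sqrt\Delta$ and put $r=\sqrt{n\Delta}$. First let $\varepsilon\ge8c_n$, that is, $r\ge3\sqrt{c_n}$. If $T_n\le c_n$, then
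\[
\sum_{j=1}^nY(X_j)=2\sqrt n\langle S_n,z\rangle-2r^2\le-2r(r-\sqrt{c_n})\le-\tfrac32\varepsilon .
\]
Since $\varepsilon/M\ge2r\sqrt n/(9b)$, Bernstein's inequality yields, for some $\delta_0>0$,
\begin{equation}\label{eq:far}
\beta_n\le\exp\left(-\frac{9\varepsilon^2/4}{2v+M\varepsilon}\right)\le\max\{e^{-3\lambda^2/4},e^{-\delta_0\sqrt n}\}.
\end{equation}

Now let $0<\varepsilon<8c_n$ and $\theta=\min\{\varepsilon/v,n^{1/10}\}$. By \eqref{eq:tv}, $\Delta(F^\theta)\to0$ uniformly. Project $\xi$ on $d$ orthonormal eigenvectors of its null covariance operator that have positive eigenvalues, and let $\chi$ be the characteristic function of the projection under $F^\theta$. By (A), the covariance matrix of the projection is uniformly positive definite for large $n$. Symmetrisation and the bound $\cos x\le1-x^2/3$ for $|x|\le1$ give $|\chi(u)|\le e^{-|u|^2/C_d}$ for $|u|\le1/(2b)$. If $\zeta$ is standard normal in $\R^d$, then $e^{-\theta|x|^2}=\E e^{i\sqrt{2\theta}\,\zeta\cdot x}$, and hence
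\[
Q_n(F^\theta,\theta)\le\E\big|\chi(\sqrt{2\theta/n}\,\zeta)\big|^n\le\E e^{-2\theta|\zeta|^2/C_d}+\PP\left(|\zeta|^2>\frac n{8b^2\theta}\right)\le C_d\theta^{-d/2}.
\]
Since $\theta v\le\varepsilon$ and $\theta^2\varepsilon M=O(n^{-3/10})$, we obtain from \eqref{eq:basic} that
\[
\beta_n\le C_d\,\theta^{-d/2}e^{-\theta\varepsilon/2}.
\]
This proves the second assertion. If $\varepsilon/v\le n^{1/10}$, then $\theta\varepsilon=\lambda^2$ and $\theta\ge\lambda^2/(8c_n)$, so $d=2$ gives $\beta_n\le C\lambda^{-2}e^{-\lambda^2/2}$. Choose $\lambda_0$ so that both this bound and $e^{-3\lambda^2/4}$ are at most $\Phi(-\lambda)$ for $\lambda\ge\lambda_0$. The first assertion now follows from \eqref{eq:far} and Lemma \ref{lem:bounded}.
\end{proof}

Theorem \ref{thm:gen} follows from Lemma \ref{lem:reduce} by taking $d>20\nu$.

\section{Testing for the uniform distribution}\label{sec:unif}

In this section $\xi$ is given by \eqref{eq:w}, and $N=n^{1/3}$. We have
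\begin{equation}\label{eq:zY}
z(t)=\int_{[t,1]}w\dd F-\int_t^1w(s)\dd s,\qquad Y(x)=2w(x)\int_0^xz(t)\dd t+\text{const}.
\end{equation}

\subsection{The upper bound}

We need sharp estimates of $M$ and $Q_n$ in \eqref{eq:basic}. The first says that, when $\sigma$ is small, a deep minimum of $Y$ can only come from an interval that $F$ leaves almost empty.

\begin{lemma}\label{lem:M}
For every $\eta>0$ there are $C_\eta,\Delta_\eta>0$ such that $\Delta\le\Delta_\eta$ implies
\[
-\min_{[0,1]}Y\le\max\big\{(1+\eta)(3\Delta)^{2/3},\,C_\eta(\sigma^2\Delta)^{1/4}\big\}.
\]
\end{lemma}

\begin{proof}
It suffices to obtain the factor $1+C\eta$ for small $\eta$, with an absolute constant $C$. Suppose that $Y$ attains its minimum $-M<0$ at $x_0$. If $w(x)=2x-1$, then $Y(0)=Y(1/2)$, and we take $x_0>0$. Since $Y$ is continuous and has mean zero, there is a point $x_1$ nearest to $x_0$ with $Y(x_1)=-\eta M$. Let $E$ be the closed interval between $x_0$ and $x_1$, let $h$ be its length, and put $\omega=\max_E|w|$, so that $h\le\omega\le1$. Chebyshev's inequality gives $F(E)\le\sigma^2/(\eta M)^2$. By \eqref{eq:zY}, $|Y'-2wz|\le4\sqrt\Delta$, whence
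\begin{equation}\label{eq:osc}
(1-\eta)M\le2\omega\int_E|z|\dd t+4h\sqrt\Delta\le2\omega\sqrt{h\Delta}+4h\sqrt\Delta .
\end{equation}
If $F(E)\ge\eta h$, these inequalities give $M^4\le C_\eta\sigma^2\Delta$, as required.

Suppose that $F(E)<\eta h$. Let $z_*$ be the limit of $z$ at $x_0$ from within $E$. In the interior of $E$,
\begin{equation}\label{eq:poly}
\Big|z(t)-z_*-\int_{x_0}^tw(s)\dd s\Big|\le\eta\omega h .
\end{equation}
A polynomial of degree at most two whose derivative has maximal modulus $\omega$ on $E$ has $L^2(E)$-norm at least $\omega h^{3/2}/C$. For small $\eta$ it follows that $h^5\le\omega^2h^3\le C\Delta$. The last term in \eqref{eq:osc} is therefore $O(\Delta^{7/10})=o(\Delta^{2/3})$. If $2\omega\sqrt{h\Delta}\le\Delta^{2/3}$, the lemma follows. Otherwise $\omega^2h>\Delta^{1/3}/4$. Together with $\omega^2h^3\le C\Delta$, this shows that $\omega$ is bounded away from zero and that $h$ is of exact order $\Delta^{1/3}$.

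If $x_0=1$, or if $x_0=0$ and $w=1$, then $|z_*|=F(\{x_0\})\le\eta h$. If $0<x_0<1$, then zero lies between the two one-sided derivatives of $Y$ at $x_0$, which differ by at most $2F(\{x_0\})$. Hence $|w(x_0)z_*|\le\eta h+2\sqrt\Delta$. In all cases $z_*=O(\eta h)$ once $\Delta$ is small, and \eqref{eq:poly} gives $|z(t)|=\omega|t-x_0|+O(\eta h)$ in the interior of $E$. Thus
\[
\Delta\ge(1-C\eta)\,\omega^2h^3/3\qquad\text{and, by \eqref{eq:osc},}\qquad M\le(1+C\eta)\,\omega^2h^2 .
\]
Since $\omega^2h^2\le(\omega^2h^3)^{2/3}$, the proof is complete.
\end{proof}

The next lemma uses a division into independent blocks, a standard device in the theory of small deviations; see \cite{LS} for a survey of that theory.

\begin{lemma}\label{lem:Q}
Suppose that $\Delta(F_n)=O(1/n)$, $\|G_n-F_n\|_{TV}=O(1/N)$ and $n^{1/10}\le\theta_n=O(N^2)$. Then
\[
\log Q_n(G_n,\theta_n)\le-(\gamma+o(1))\sqrt{\theta_n}.
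\]
\end{lemma}

\begin{proof}
Replace the sample by a Poisson process of intensity $nG_n$. It has exactly $n$ points with probability at least $1/(3\sqrt n)$, so this costs a factor of at most $3\sqrt n=\exp(o(\sqrt{\theta_n}))$.

Fix $L,\delta>0$ and take $\lfloor1/\ell\rfloor$ consecutive blocks $B=[x,x+\ell)$ of length $\ell=L/\sqrt{\theta_n}$. With $z=z_{F_n}$, the numbers
\[
\ell^{-3}\int_Bz^2\dd t+\ell^{-1}|G_n-F_n|(B)
\]
have a bounded sum. Call $B$ good if $|w(x)|\ge\delta$, if $B$ has two neighbours, and if this number is at most $\sqrt\ell$ for all three blocks. The last two requirements exclude only $O(\ell^{-1/2})$ blocks. For a good block and a smooth $\chi$ with compact support in $(-1,2)$,
\[
\frac1\ell\int\chi\Big(\frac{t-x}\ell\Big)w(t)\,(F_n-F_0)({\rm d}t)=\frac1{\ell^2}\int\chi'\Big(\frac{t-x}\ell\Big)z(t)\dd t=O(\ell^{1/4}).
\]
Since $F_n$ is a positive measure and $w/w(x)\to1$ on the three blocks, it follows that $\ell^{-1}G_n([x,x+\ell s))\to s$, uniformly in $s\in[0,1]$ and over the good blocks.

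For $0\le s\le1$, let $V_B(s)$ be the centred version of $(n\ell)^{-1/2}\sum_jw(X_j)\mathbf 1\{x\le X_j<x+\ell s\}$. Processes belonging to different blocks are independent. Let $\Pi$ subtract from a function its mean value on $(0,1)$. For every $a\in\HH$ there are nonrandom $a_B\in\HH$ such that
\[
\theta_n\int_B(S_n-a)^2\dd t\ge L^2\|\Pi(V_B-a_B)\|^2 .
\]
Along any sequence of good blocks with $x\to x_*$, the covariance function of $V_B$ tends uniformly to $w(x_*)^2\min(s,s')$, and the jumps of $V_B$ tend to zero. Hence $V_B\cd w(x_*)V$ in $\HH$, where $V$ is a Brownian motion. The functions $\exp(-L^2\|\Pi(\cdot-a)\|^2)$ are uniformly bounded and uniformly Lipschitz, so their expectations converge uniformly in $a$. By Anderson's inequality \cite{And}, the Gaussian expectation is largest at $a=0$. The covariance eigenvalues of $\Pi V$ are $(\pi j)^{-2}$, $j\ge1$. Thus, uniformly over the good blocks,
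\[
\sup_a\E\exp(-L^2\|\Pi(V_B-a)\|^2)\le\left(\frac{\sqrt2L|w(x)|}{\sinh(\sqrt2L|w(x)|)}\right)^{1/2}+o(1).
\]
Multiplying these bounds gives
\[
\limsup_{n\to\infty}\frac{\log Q_n(G_n,\theta_n)}{\sqrt{\theta_n}}\le\frac1{2L}\int_{\{|w|\ge\delta\}}\log\frac{\sqrt2L|w(x)|}{\sinh(\sqrt2L|w(x)|)}\dd x .
\]
Now let $L\to\infty$ and then $\delta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp} a)]
Suppose that $\beta_n(F_n)>\max\{\tb_n(F_n),e^{-\kappa'N}\}$ along a subsequence. By Lemma \ref{lem:reduce}, \eqref{eq:range} holds. Put
\[
\varepsilon_1=\min\{\varepsilon,\sqrt{2\kappa'Nv}\},\qquad\tau=\frac{\varepsilon_1^2}{2v}\le\kappa'N,\qquad\theta_1=\frac{\varepsilon_1}v=\frac{2\tau}{\varepsilon_1}.
\]
Either $\varepsilon_1=\varepsilon$ and $\tau=\lambda^2/2$, or $\tau=\kappa'N$. In both cases $\theta_1>n^{1/10}$ for large $n$, and
\begin{equation}\label{eq:contra}
\log\beta_n\ge-\tau-O(\log n).
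\end{equation}
By \eqref{eq:tv}, Lemma \ref{lem:Q} applies to $G_n=F_n^\theta$ whenever $n^{1/10}\le\theta=O(N^2)$, $\theta M=O(1)$ and $\theta^2v=O(N)$. We use it twice.

First take $\theta=\min\{\theta_1,\delta N^2\}$, with a small constant $\delta>0$. Then $\theta^2v\le2\tau\le2\kappa'N$. Lemma \ref{lem:M} allows $M=C(N^{-2}+v^{1/4}N^{-3/2})$, so that, for large $n$,
\[
\theta M\le C\big(\theta N^{-2}+\sqrt\theta N^{-5/4}\big)\le C\sqrt{\delta\theta}/N\le C\delta .
\]
Here $C$ does not depend on $\delta$, and $\theta^2v\cdot\theta M\le C\sqrt{\delta\theta}$. For small $\delta$, \eqref{eq:basic} therefore gives
\begin{equation}\label{eq:first}
\log\beta_n\le-\theta\varepsilon+\theta^2v/2-\gamma\sqrt\theta/2 .
\end{equation}
If $\theta=\theta_1$, the right-hand side is at most $-\tau-\gamma n^{1/20}/2$, contrary to \eqref{eq:contra}. Hence $\theta=\delta N^2<\theta_1$, and $v=2\tau/\theta_1^2=O(N^{-3})$. Comparing \eqref{eq:first} with $\log\beta_n>-\kappa'N$ also gives $\varepsilon=O(1/N)$, so $n\Delta\to c$.

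Fix $\kappa''\in(\kappa',\kappa)$. We now have $(\sigma^2\Delta)^{1/4}=O(N^{-9/4})$, and Lemma \ref{lem:M} allows the better choice
\[
M=(\kappa/\kappa'')^2(3c)^{2/3}N^{-2},\qquad\text{for which}\qquad\gamma\kappa_0/\sqrt M=\kappa''N .
\]
The function $2\varphi(u)/u$ increases from $0$ to $\infty$. Let $u_1$ solve $2\varphi(u_1)/u_1=\theta_1M$, and note that $u_1$ is bounded away from zero. Put $u=\min\{u_1,\kappa_0^2\}$ and $\theta=u/M$. Then $\theta\varepsilon\ge\theta\theta_1v\ge2v\varphi(u)/M^2$, and \eqref{eq:basic} gives
\[
\log\beta_n\le-\frac{v\varphi(u)}{M^2}-\frac{\sqrt u}{\kappa_0}\,\kappa''N+o(N).
\]
If $u=\kappa_0^2$, this contradicts $\log\beta_n>-\kappa'N$. If $u=u_1$, then $v\varphi(u)/M^2=R(u)\tau$, and $\sqrt u/\kappa_0\ge1-R(u)$ by \eqref{eq:kappa}. Thus
\[
\log\beta_n\le-\tau-(1-R(u))(\kappa''-\kappa')N+o(N).
\]
Since $R(u)$ is bounded away from one, this contradicts \eqref{eq:contra}.
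\end{proof}

\subsection{Least favourable alternatives}

The extremal laws empty an interval of length of order $1/N$ next to the point $1$. Almost all of its mass moves to the inner endpoint, and an expected number of observations of order $N$ is left at $1$. The test then accepts if unusually many observations fall at $1$ and the remaining ones are unusually evenly spread. The following lemma bounds the probability of the latter event.

\begin{lemma}\label{lem:low}
Let $\alpha$ be the uniform empirical process of $n'\sim n$ observations and put $\bar\alpha(s)=\int_s^1\alpha(t)\dd t$. Let $w_n\to w$ uniformly, let $Ny_n$ converge to a positive limit, and fix $\eta>0$. With probability at least
\[
\exp\left(-\frac{(\sqrt2\gamma+\eta)^2+o(1)}{8y_n}\right),
\]
we have $\|w_n\alpha\|^2\le y_n$, $\|\alpha\|^2\le y_n/\eta^2$ and $\|\bar\alpha\|^2\le4y_n(\log n)^2/(\eta^2N)$.
\end{lemma}

\begin{proof}
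Put $\ell=(\log n)^2/N$. Partition $[0,1]$ into blocks whose lengths $\ell_i\in[\ell,2\ell]$ are multiples of $1/n'$. The most probable vector of block counts is $(n'\ell_i)_i$, so its probability is at least $(n'+1)^{-1/\ell}=e^{-o(N)}$. Given these counts, $\alpha$ on block $i$, with time rescaled to $[0,1]$, equals $\sqrt{\ell_i}\,\alpha_i$. The $\alpha_i$ are independent uniform empirical processes of $n_i=n'\ell_i$ observations.

Let $\omega_i$ be $\eta$ plus the supremum of $|w_n|$ on block $i$. Then $\Omega=\sum_i\omega_i\ell_i\to\sqrt2\gamma+\eta$. Consider the event
\begin{equation}\label{eq:event}
\|\alpha_i\|^2\le\frac{y_n}{\Omega\,\omega_i\ell_i}\qquad\text{for all }i .
\end{equation}
It implies $\sum_i\omega_i^2\ell_i^2\|\alpha_i\|^2\le y_n$, and hence the first two inequalities. The thresholds in \eqref{eq:event} are of order $(\log n)^{-2}$. A Brownian bridge $V^\circ$ satisfies $\log\PP(\|V^\circ\|^2\le y)\sim-1/(8y)$ as $y\to0$; see \cite{AD}. By \cite{KMT}, $\alpha_i$ can be coupled with $V^\circ$ so that $\|\alpha_i-V^\circ\|\le Cn_i^{-1/4}$ outside an event of probability $C\exp(-n_i^{1/4}/C)$. Both errors are negligible at these thresholds, so \eqref{eq:event} has conditional probability $\exp(-(\Omega^2+o(1))/(8y_n))$.

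Reflection of one block preserves $\|\alpha_i\|$ and reverses the sign of $\int\alpha_i$. Given \eqref{eq:event}, the integrals of $\alpha$ over the blocks are therefore independent and symmetric. By the Cauchy-Schwarz inequality on each block, the conditional expectation of $\bar\alpha(s)^2$ is at most $2\ell y_n/\eta^2$. The third inequality thus has conditional probability at least $1/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp} b)]
Let $u$ attain the minimum in \eqref{eq:kappa}, and define
\[
g=\frac\kappa{\kappa_0},\qquad m=\frac{\kappa u^2}{2\varphi(u)^2},\qquad k=\frac{\kappa u}{\varphi(u)},\qquad y=\frac g{2\sqrt u}.
\]
The function $x\mapsto\kappa R(x)+g\sqrt x$ has its minimum value $\kappa$ at $u$, so its derivative vanishes there. From this and the definitions,
\begin{equation}\label{eq:ident}
\frac{k^2}{2m}=\kappa,\qquad m(e^u-1)=k+y,\qquad m(ue^u-e^u+1)=\kappa-uy,\qquad\frac{g^2}{4y}=uy .
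\end{equation}
Put $\rho=\kappa'/\kappa>1$, $M=(3c)^{2/3}N^{-2}$ and $q=\rho mN/n$. For $h$ of order $1/N$, define $p$ and $h'$ by
\[
w(1-h)\,p+q=\int_{1-h}^1w(s)\dd s,\qquad h'=p+q-h .
\]
Then $p\sim h$. For $w=1$ we have $h'=0$, and for $w(x)=2x-1$ we have $h'=(h^2-2hq)/(1-2h)>0$. Let $F$ consist of Lebesgue measure on $[h',1-h]$, an atom of mass $p$ at $1-h$ and an atom of mass $q$ at $1$. By \eqref{eq:zY},
\[
z=O(h^2)\ \text{ on }(0,h'),\qquad z=0\ \text{ on }(h',1-h),\qquad z(t)=q-\int_t^1w(s)\dd s\ \text{ on }(1-h,1).
\]
Thus $\Delta\sim h^3/3$. By continuity we can choose $h$ so that $n\Delta=c_n+\rho kNM$, and then $h^2\sim M$. The function $2w(x)\int_0^xz\dd t$ is $O(h^4)$ on $[0,1-h]$ and equals $-(1+o(1))M$ at $1$. Hence $v\sim nqM^2=\rho mNM^2$, and \eqref{eq:ident} gives
\begin{equation}\label{eq:tb}
\log\tb_n(F)\sim-\rho\kappa N=-\kappa'N .
\end{equation}

Require that exactly $\lfloor n(p+q)\rfloor$ observations fall on the two atoms, and that exactly $j=\lfloor\rho me^uN\rfloor$ of them fall at $1$. By Stirling's formula and \eqref{eq:ident}, this event has probability
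\[
\exp\big(-\rho m(ue^u-e^u+1)N+o(N)\big)=\exp\big(-\rho(\kappa-uy)N+o(N)\big).
\]
Given this event, the other $n'$ observations are the images of i.i.d.\ uniform variables under the increasing affine map $\iota$ from $[0,1]$ onto $[h',1-h]$. Let $\alpha$ be their uniform empirical process and put $w_n=w\circ\iota$. The contributions of the two atoms to $\sqrt nW_n$ cancel up to $O(1)$ on $(0,1-h)$, because $(j-nq)(1-w(1-h))=O(1)$. Integration by parts gives, for almost all $s$,
\[
W_n(\iota(s))=-\sqrt{n'/n}\,\big(w_n(s)\alpha(s)+w_n'\bar\alpha(s)\big)+O(n^{-1/2}),
\]
where $w_n'$ is a constant in $[0,2]$. On $(0,h')$ we have $W_n=O(\|\alpha\|+n^{-1/2})$, and on $(1-h,1)$ we have $W_n=(j-nq)/\sqrt n$. On the event of Lemma \ref{lem:low} with $y_n=yNM$, it follows that
\[
T_n\le n\Delta+2(j-nq)\int_{1-h}^1z\dd t+yNM+o(1/N)=c_n-(\rho-1)yNM+o(1/N)<c_n .
\]
The equality uses $j-nq\sim\rho(k+y)N$. Since $\gamma^2/(4y_n)=g^2N/(4y)=uyN$, letting $\eta\to0$ in the lemma yields
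\[
\liminf_{n\to\infty}N^{-1}\log\PP_F(T_n<c_n)\ge-\rho(\kappa-uy)-uy=-\kappa'+(\rho-1)uy .
\]
With \eqref{eq:tb}, this gives $\PP_F(T_n<c_n)>\tb_n(F)+e^{-\kappa'N}$ for all large $n$. For fixed $n$, the left-hand side is lower semicontinuous under weak convergence of $F$, and the right-hand side is continuous. The inequality therefore persists for some law with a positive smooth density.
\end{proof}

\section{Testing against fixed alternatives}\label{sec:fixed}

We return to a general test satisfying (A) and describe $\beta_n(F)$ itself. For $r\ge0$, define
\[
I_F(r)=\inf\{\KL(G\|F):\ \|z_G\|\le r\}.
\]
The upper bound in the next theorem is a case of an inequality of Csisz\'ar \cite{Csi}. The lower bound adapts the method of dominating points, see \cite{Ney}, to shrinking balls.

\begin{theorem}\label{thm:sandwich}
Assume (A) and let $0<\rho<\sqrt c$. There are $p>0$ and $n_0$ such that, for all $n\ge n_0$ and all $F$,
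\[
p\exp\big(-nI_F(\rho/\sqrt n)\big)\le\beta_n(F)\le\exp\big(-nI_F(\sqrt{c_n/n})\big).
\]
\end{theorem}

\begin{proof}
Suppose that $\beta_n>0$. Let $P$ be the law of the sample given $T_n\le c_n$, and let $G$ be its common marginal. Then $\|z_G\|\le\sqrt{c_n/n}$ by Jensen's inequality, and $-\log\beta_n=\KL(P\|F^{\otimes n})\ge n\KL(G\|F)$. This is the upper bound.

Put $\Lambda(a)=\log\int e^{\langle a,\xi\rangle}\dd F$. The inequality $\KL(G\|F)\ge\langle a,z_G\rangle-\Lambda(a)$ gives
\begin{equation}\label{eq:dual}
I_F(r)\ge-\Lambda(a)-r\|a\|,\qquad a\in\HH .
\end{equation}
Suppose that $I_F(r)<\infty$ and $r'>r$. By \eqref{eq:dual}, the continuous concave function $-\Lambda(a)-r'\|a\|$ tends to $-\infty$ as $\|a\|\to\infty$, so it has a maximiser $a$. Let ${\rm d}G=e^{\langle a,\xi\rangle-\Lambda(a)}\dd F$. Since $z_G=\nabla\Lambda(a)$, maximality implies
\begin{equation}\label{eq:opt}
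\|z_G\|\le r',\qquad\langle a,z_G\rangle=-r'\|a\| .
\end{equation}
Choose $\eta>0$ with $\rho+2\eta<\sqrt c$, and take $r=\rho/\sqrt n$ and $r'=(\rho+\eta)/\sqrt n$. On the event $\|S_n-\sqrt nz_G\|<\eta$ we have $\langle a,S_n\rangle\le-\rho\|a\|$ and, for large $n$, $T_n\le c_n$. By \eqref{eq:clt}, this event has $G$-probability at least $p=\PP(\|W\|<\eta)/2>0$ for large $n$, uniformly over all $G$ with $n\Delta(G)\le c$. Therefore
\[
\beta_n(F)=\E_G\Big(e^{n\Lambda(a)-\sqrt n\langle a,S_n\rangle}\mathbf 1\{T_n\le c_n\}\Big)\ge p\,e^{n(\Lambda(a)+r\|a\|)}\ge p\,e^{-nI_F(r)} .\qedhere
\]
\end{proof}

For a fixed $F\ne F_0$, put $K=\KL(F_0\|F)$ and
\[
A(F)=\inf\big\{\|a\|:\ F\text{ has a density proportional to }e^{\langle a,\xi\rangle}\text{ with respect to }F_0\big\},
\]
with $\inf\emptyset=\infty$. Part a) of the following corollary is the known Hodges-Lehmann optimality, and part b) gives the next term.

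\begin{corollary}\label{cor:second}
Assume (A) and fix $F\ne F_0$.
\begin{enumerate}
\item[a)] We have $n^{-1}\log\beta_n(F)\to-K$.
\item[b)] If $K<\infty$, then
\[
\log\beta_n(F)+nK\sim n\big(K-I_F(\sqrt{c/n})\big)\qquad\text{and}\qquad\frac{\log\beta_n(F)+nK}{\sqrt n}\to\sqrt c\,A(F)\in(0,\infty].
\]
\end{enumerate}
\end{corollary}

\begin{proof}
By (A) and the weak lower semicontinuity of $\KL$, $I_F(r)\to I_F(0)=K$ as $r\to0$. This proves a). If $K<\infty$, the function $D(r)=K-I_F(r)$ is concave and nondecreasing, with $D(0)=0$ and $D(\sqrt\Delta)=K>0$. Hence $D(r)/r$ increases to a limit $A_0\in(0,\infty]$ as $r\downarrow0$. In particular $nD(\sqrt{c/n})\to\infty$. The first assertion in b) follows from Theorem \ref{thm:sandwich} on letting $\rho\uparrow\sqrt c$, since $D(sr)\ge sD(r)$ for $0\le s\le1$.

It remains to show that $A_0=A(F)$. If ${\rm d}F/{\rm d}F_0$ is proportional to $e^{\langle a,\xi\rangle}$, then $\KL(G\|F)=\KL(G\|F_0)+K-\langle a,z_G\rangle$, so $A_0\le\|a\|$. Conversely, let $A_0<\infty$, and for $r'>0$ take $a$ and $G$ as in \eqref{eq:opt}. By \eqref{eq:dual} with $r=0$,
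\[
K-A_0r'\le I_F(r')\le\KL(G\|F)=-\Lambda(a)-r'\|a\|\le K-r'\|a\| .
\]
Thus $\|a\|\le A_0$. Let $a_0$ be a weak limit point of these vectors as $r'\to0$. By dominated convergence, $\xi$ has mean zero under the law $e^{\langle a_0,\xi\rangle-\Lambda(a_0)}\dd F$, which is therefore $F_0$. Hence $A(F)\le\|a_0\|\le A_0$.
\end{proof}

Since $n^{-1}\log\tb_n(F)\to-\Delta^2/(2\sigma^2)$, the inequality \eqref{eq:conj} holds at a fixed $F$ for all large $n$ if $K>\Delta^2/(2\sigma^2)$, and fails for all large $n$ if $K<\Delta^2/(2\sigma^2)$. Both cases occur.

\begin{example}
\begin{enumerate}
\item[a)] Suppose that $F\ne F_0$ and $F\ge F_0/17$, and put $L={\rm d}F_0/{\rm d}F\le17$. From $2\Delta=\int Y(1-L)\dd F$ we get $\Delta^2/(2\sigma^2)\le\frac18\int(L-1)^2\dd F$. The function $(x\log x-x+1)/(x-1)^2$ decreases and exceeds $1/8$ at $x=17$. Hence $K>\Delta^2/(2\sigma^2)$, for every test satisfying (A).
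\item[b)] The conjecture in \cite{ELV} was based on the beta laws with parameters $(2,2)$, $(2,3)$, $(1,1/2)$ and $(1/2,1/2)$. For these, $K$ is approximately $0.208$, $0.515$, $0.193$ and $0.145$. The values of $\Delta$ and $\sigma^2$ reported there give $\Delta^2/(2\sigma^2)\approx0.010$, $0.106$, $0.040$ and $0.006$. So \eqref{eq:conj} holds for all large $n$ in these four cases.
\item[c)] Let $F=\delta F_0+(1-\delta)G$, where $G$ is the point mass at some $x$ with $\xi(x)\ne0$. Then $K\le\log(1/\delta)$, whereas $\sigma^2=O(\delta)$ and $\Delta\to\|\xi(x)\|^2$ as $\delta\to0$. For small $\delta$, \eqref{eq:conj} thus fails for all large $n$. On $[0,1]$ the same holds if $G$ has a smooth density sufficiently concentrated near $x$.
\end{enumerate}
\end{example}

\section{An application in the comparison of tests}\label{sec:app}

The two tests in \eqref{eq:w} have the same exponent $K$, but Corollary \ref{cor:second} separates them. In each part of the next theorem, $c$ is the limiting critical value of the test concerned.

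\begin{theorem}\label{thm:compare}
Let $F\ne F_0$ have a positive density $f\in C^2[0,1]$, so that $K=-\int_0^1\log f\dd x$. Put
\[
\psi(x)=\frac{\log f(x)-\log f(1/2)}{2x-1},\qquad d=\log\frac{f(0)}{f(1/2)},\qquad J=\left|\int_0^d\sqrt{\varphi(u)}\dd u\right| .
\]
\begin{enumerate}
\item[a)] For $w=1$, we have $\log\beta_n(F)=-nK+\sqrt{cn}\,\|f'/f\|+o(\sqrt n)$.
\item[b)] For $w(x)=2x-1$ and $d=0$, we have $\log\beta_n(F)=-nK+\sqrt{cn}\,\|\psi'\|+o(\sqrt n)$.
\item[c)] For $w(x)=2x-1$ and $d\ne0$, we have $\log\beta_n(F)=-nK+3(cJ^2/4)^{1/3}n^{2/3}+o(n^{2/3})$.
\end{enumerate}
\end{theorem}

\begin{proof}
We have $\langle a,\xi(x)\rangle=w(x)\int_0^xa\dd t+\text{const}$, and $\psi\in C^1[0,1]$ with $\psi(0)=-d$. The only admissible vector in the definition of $A(F)$ is $a=f'/f$ in a) and $a=\psi'$ in b). These parts follow from Corollary \ref{cor:second}. For c) it suffices to show that
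\begin{equation}\label{eq:layer}
K-I_F(r)\sim3Jh\quad\text{as }r\to0,\qquad\text{where } r^2=4Jh^3 .
\end{equation}
Let $P$ solve $P'=-\mbox{sgn}(d)\sqrt{\varphi(P)}$ on $[0,\infty)$ with $P(0)=d$. Then $P$ decays exponentially, $2P''=e^P-1$, and $\int_0^\infty P'^2=\int_0^\infty\varphi(P)=J$. Write $P_h(x)=P(x/h)$.

The function $\psi+P_h$ vanishes at zero. For $a=-(\psi+P_h)'$ we thus have
\[
\langle a,\xi\rangle=-\log f-wP_h-K+\int_0^1wP_h\dd x,\qquad\|a\|\le\sqrt{J/h}+O(1).
\]
Using $\log x\le x-1$ and $w(0)=-1$, we obtain
\[
\Lambda(a)\le-K+\int_0^1\varphi(-wP_h)\dd x=-K+Jh+o(h).
\]
Now \eqref{eq:dual} gives $K-I_F(r)\le3Jh+o(h)$.

Conversely, put $m_h=\int_0^1(e^{P_h}-1)\dd x=O(h)$ and, for small $h$, let $G$ have density
\[
e^{P_h(x)}-\frac{m_h}{2\sqrt h}\mathbf 1\{|x-1/2|<\sqrt h\}.
\]
As $w$ is odd about $1/2$, the second term contributes to $z_G$ a function of size $O(h^{3/2})$ on an interval of length $2\sqrt h$. The first term contributes $2hP'(t/h)$, up to an error of norm $o(h^{3/2})$. Thus $\Delta(G)\sim4Jh^3$. Furthermore,
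\begin{align*}
K-\KL(G\|F)&=\int\log f\dd(G-F_0)-\KL(G\|F_0)\\
&=h\int_0^\infty\big((d-P)(e^P-1)+\varphi(P)\big)+o(h)=3Jh+o(h),
\end{align*}
where we used $e^P-1=2P''$ and integrated by parts. Replacing $h$ by $(1-\eta)h$ makes $G$ admissible for $I_F(r)$, and letting $\eta\to0$ proves \eqref{eq:layer}.
\end{proof}

Suppose that $f(0)\ne f(1/2)$. Then, whatever the two significance levels, the test of \cite{ELV} needs of the order of $n^{2/3}$ additional observations to match the power of the Cram\'er-von Mises test with $n$ observations. The proof shows the cause: the statistic hardly reacts to a transfer of mass between small neighbourhoods of $0$ and $1/2$.

\begin{example}
Let $F$ be the law $\mbox{N}(\mu,s^2)$ truncated to $[0,1]$. If $\mu\ne1/4$, then $d\ne0$, and the Cram\'er-von Mises test is eventually the more powerful. If $\mu=1/4$, then $\|\psi'\|=1/(4s^2)$ and $\|f'/f\|=\sqrt{7/48}/s^2\approx0.382/s^2$. Both limiting $5\%$ critical values are approximately $0.46$, so at this level the order is reversed.

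The simulations in \cite{ELV} show the same pattern. The test proposed there does not beat the Cram\'er-von Mises test against the two truncated normal laws with $\mu=0$. It does so against the one with $\mu=1/4$, by $50\%$ to $43\%$ at $n=50$. The asymptotic order need not be visible at such sample sizes, however. Against their mixture of the beta law with parameters $(2,3)$ and the uniform law, their test is clearly ahead at $n=50$, although $d\ne0$.
\end{example}

\section{Conclusion and Outlook}\label{sec:out}

The normal approximation is not a lower bound for the power in general. Under (A), however, it becomes one in large samples, simultaneously for all alternatives, unless the predicted power is extremely close to one. For the two tests in \eqref{eq:w}, the first violations occur at a type II error of $\exp(-(\kappa+o(1))n^{1/3})$.

Several questions remain open. Our thresholds $n_0$ come from compactness arguments and are not explicit, so the results do not verify \eqref{eq:conj} at any given small sample size. The Anderson-Darling test has an unbounded kernel and is not covered. A heuristic version of the construction in Section \ref{sec:unif} suggests $n^{1/4}$ in place of $n^{1/3}$ for that test. The exact order for tests of multivariate uniformity is also left open. Finally, we have treated only simple hypotheses. With estimated parameters, \eqref{eq:deco} acquires a remainder whose large deviations would have to be controlled.

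\end{document}
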